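# How Many Communities Can a Few Samples Reveal? A Sharp Threshold for the Heterogeneous Block Covariance Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature clustering is often applied to data with very many features and very few samples. The heterogeneous block covariance model (HBCM) gives each feature its own loading and noise variance, and its consistency theory requires a growing number of samples. We fix the number of samples $N$, let the number of features $P$ grow, and ask how many communities can be counted. If each community has at least $P^{1-\gamma}$ features, where $0<\gamma<1/2$, there is a sharp threshold for every $N\ge3$ at
$$K^*=\frac{2}{(N-2)!}\left\{\frac{(1-2\gamma)\log P}{\log\log P}\right\}^{N-2}.$$
Below the threshold, an estimator based on harmonic moments counts the communities and locates their latent profiles, making $o(K^*)$ errors. Above it, no method can tell whether additional communities are present. Thus three samples can reveal an unbounded number of communities, although the sample covariance matrix has rank three. With two samples, two communities cannot be distinguished from three.

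## 1 Introduction

Clustering correlated features is a standard step in the analysis of gene expression data. A group of co-regulated genes is usually summarized by one profile across the samples, called its eigengene (Langfelder and Horvath, 2008). An experiment can measure a very large number of genes, but each additional sample may be expensive.

Li, Zhao, Pan and Hao (2024) introduced the HBCM for this task. It extends the $G$-block model of Bunea et al. (2020) by allowing feature-specific loadings. They showed that the population covariance matrix determines the number of communities $K$, and proved label consistency for fixed $K$ when $N/\log P\to\infty$. They left growing $K$, and the theory of selecting $K$, for future work. We consider the opposite regime, in which $N$ is fixed and the covariance matrix cannot be estimated. Every new feature then brings two new unknowns, as in Neyman and Scott (1948). How many communities can still be seen?

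Factor analysis has been developed for a fixed number of samples, for example by Fortin, Gagliardini and Scaillet (2023). That approach uses second moments and requires fewer factors than samples. The latent layer of the HBCM suggests another view, in which the columns of the data matrix are noisy points on $K$ random lines in $\mathbb R^N$. Lerman and Zhang (2011) recover unions of subspaces up to an error governed by the noise level. González-Sanz et al. (2025) estimate a fixed algebraic set consistently when the noise covariance is known and common to all points.

The closest results on many components concern Gaussian location mixtures. Anderson et al. (2014) showed that, in fixed dimension, disjoint subsets of a random point set carry mixtures that are exponentially close. Wu and Yang (2020) obtained optimal estimation rates by comparing moments, and Gassiat and Naulet (2026) gave minimax bounds for estimating the order of separated mixtures. These results assume a common noise variance, and they do not locate a sharp threshold in the number of random components.

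We prove three results. First, once $K$ exceeds $K^*$ by any constant factor greater than one, additional communities can be concealed by slightly changing the distribution of the heterogeneous parameters. Second, this limit is caused by the unknown variances: with a known common variance, order $(\log P/\log\log P)^{N-1}$ communities can be counted. Third, and mainly, $K^*$ is attained, including its constant, uniformly over bounded loadings and variances and over correlated communities.

## 2 Methodology

### 2.1 Model description

We use the latent representation of Li et al. (2024). Take an $N\times K$ matrix with independent $N(0,\Omega)$ rows, and let $\alpha_1,\dots,\alpha_K\in\mathbb R^N$ be its columns. The observed columns are
$$X_j=\lambda_j\alpha_{c_j}+\sigma_j\epsilon_j,\qquad j=1,\dots,P,$$
where the $\epsilon_j\sim N(0,I_N)$ are independent of each other and of the $\alpha_k$. The number $K$, the labels $c_j$, and the parameters $\lambda_j,\sigma_j,\Omega$ are unknown. We fix $N$, $B>1$ and $\gamma\in(0,1/2)$, and let $P\to\infty$.

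**Condition 1.** All $|\lambda_j|$, all $\sigma_j$ and all eigenvalues of $\Omega$ lie in $[1/B,B]$. Each community has at least $P^{1-\gamma}$ features.

The scale and sign of $\alpha_k$ can be absorbed in the loadings. We therefore estimate the line through $a_k=\alpha_k/|\alpha_k|$, which plays the role of the eigengene. Let $\mathbb S$ be the unit sphere of $\mathbb R^N$, let $d=N-1$, and measure the distance between lines by $\rho(a,b)=\arccos|a\cdot b|$.

Suppose that $N\ge3$ and that an upper bound $\bar K\to\infty$ on $K$ is given. Put $r=\bar K^{-1/(N-2)}$. This is of smaller order than the typical spacing $\bar K^{-1/(N-1)}$ of $\bar K$ random lines. Given $\hat K$ estimated lines, take a largest matching between true and estimated lines in which matched pairs are within distance $r$. Let $\mathrm{Err}$ be the number of unmatched lines of both kinds. In particular, $|\hat K-K|\le\mathrm{Err}$.

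### 2.2 Harmonic moment estimator

The homogeneous harmonic polynomials of degree $\ell$ on $\mathbb R^N$ form a space of dimension $D_\ell\sim2\ell^{N-2}/(N-2)!$. Choose a basis that is orthonormal for the uniform probability measure $da$ on $\mathbb S$, and let $Y_\ell(x)$ be the vector of its values divided by $\sqrt{D_\ell}$. Then
$$|Y_\ell(x)|=|x|^\ell,\qquad \int Y_\ell(a)Y_\ell(a)^\top da=I/D_\ell .$$
By the mean value property, $\mathbb E\{Y_\ell(X_j)\mid\alpha\}=\lambda_j^\ell Y_\ell(\alpha_{c_j})$, whatever the value of $\sigma_j$.

This identity suggests the value of $K^*$. Degree $\ell$ gives $D_\ell$ equations and introduces one unknown loading moment per community, so it should be useful only if $D_\ell>K$. Its sampling error is roughly $P^{-1/2}\ell^{\ell/2}$, which must be smaller than $P^{-\gamma}$.

Assume that $\bar K\le(1-3\delta)K^*$ for a fixed $\delta\in(0,1/3)$. Let $L$ be the smallest even integer with $(1-\delta)D_L\ge\bar K$, and set
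$$D=D_L,\qquad q=\lceil2d/\delta\rceil,\qquad \Lambda=\{L,L+2,\dots,L+2q-2\}.$$
Then $\bar K\asymp D\asymp L^{d-1}$ and $r\asymp1/L$. For some constant $\beta>0$ and all large $P$,
$$(q+d)\bar K\le(1-\delta/2)qD,\qquad L^L\le P^{1-2\gamma-6\beta}.\tag{1}$$

For $a\in\mathbb S$ and $w\in\mathbb R^\Lambda$, define $y(a,w)=(w_\ell Y_\ell(a))_{\ell\in\Lambda}$, a vector in $\mathbb H=\bigoplus_{\ell\in\Lambda}\mathbb R^{D_\ell}$. A *configuration* $\xi$ is a list of at most $\bar K$ pairs $(a_i,w_i)$ with $P^{-2}\le|w_i|\le P$. Its moment vector is $m(\xi)=\sum_i y(a_i,w_i)$. The true list $\xi^*$ and the empirical moments are given by
$$w_{k\ell}=\frac{|\alpha_k|^\ell}{P}\sum_{j:c_j=k}\lambda_j^\ell,\qquad \hat m=\frac1P\sum_{j=1}^P(Y_\ell(X_j))_{\ell\in\Lambda}.$$

Let $U(a,w)$ have as its columns the $q$ derivatives of $y$ in $w$ and its $d$ derivatives along an orthonormal basis of $a^\perp$, each scaled to length one. For a configuration and $t\ge1$, put
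$$U=[U(a_1,w_1),U(a_2,w_2),\dots],\qquad R=(I+tUU^\top)^{-1}.$$

**Definition 1.** A configuration is *$t$-regular* if:

- **(R1)** At most $t^{-1/4}D$ eigenvalues of $U^\top U$ are smaller than $t^{-1/2}$.
- **(R2)** Outside a union of at most $D/t$ balls of $\rho$-radius $r$, every $x\in\mathbb S$ with $\min_i\rho(x,a_i)\ge r$ satisfies $\langle y(x,u),Ry(x,u)\rangle\ge\kappa_0$ for all unit $u$.

Here $\kappa_0$ is the constant of Proposition 2 below. Informally, the Jacobian has almost full rank, and its range stays away from the moment vectors of most other lines.

Put $\tau=P^{-\gamma-2\beta}$. **The estimator is a $t$-regular configuration with the fewest lines subject to $|m(\xi)-\hat m|<\tau$.** For measurability, we take the first such element of a fixed countable dense set of $t$-regular configurations. If there is none, we return the empty list.

## 3 Theory

### 3.1 Limits of identifiability

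**Theorem 1.** Fix $A,\delta>0$, and let $K_0<K_1\le(\log P)^A$. Suppose that either $N\ge3$ and $K_0\ge(1+\delta)K^*$, or $N=2$ and $K_0\ge2$. There are two priors on parameters satisfying Condition 1, with $\Omega=I$ and with exactly $K_0$ and $K_1$ communities respectively, such that the total variation distance between the resulting laws of the data tends to zero.

Every test of $K_0$ against $K_1$ therefore has worst-case error probability at least $1/2-o(1)$, even when $K_1/K_0\to\infty$. The noise variances in the construction differ from one by only $o(1)$. The next proposition shows that this small uncertainty matters.

**Proposition 1.** Let $N\ge2$, and suppose it is known that $\sigma_j=1$ for all $j$. For some $\kappa>0$, there is an estimator that equals $K$ with probability tending to one, uniformly under Condition 1 and $K\le\kappa(\log P/\log\log P)^{N-1}$.

Thus unknown variances cost at least one sample in the exponent.

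### 3.2 Asymptotic properties

In this subsection $N\ge3$, $\bar K\to\infty$ and $\bar K\le(1-3\delta)K^*$. All statements are uniform over parameters that satisfy Condition 1 and have $K\le\bar K$. We first show that the truth belongs to the class over which we search.

**Proposition 2.** There is $\kappa_0=\kappa_0(N,B,\delta)>0$ such that, for every sufficiently large fixed $t$, the list $\xi^*$ is a $t$-regular configuration with probability tending to one.

Next, regular configurations that fit the true moments contain most of the true lines.

**Proposition 3.** For every $\eta\in(0,1)$ and every sufficiently large fixed $t$, the following holds with probability at least $1-\eta-o(1)$. If $\xi'$ is $t$-regular and $|m(\xi')-m(\xi^*)|\le2\tau$, then all but at most $\eta D$ true lines are within distance $r$ of a line of $\xi'$.

The underlying idea comes from algebraic geometry, where Terracini's lemma and tangential contact loci are used to prove uniqueness of generic decompositions (Chiantini and Ciliberto, 2002). Those arguments concern exact decompositions in a fixed space. Here the dimension grows, and we need a version that tolerates the sampling error.

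**Theorem 2.** If $t\to\infty$ sufficiently slowly, the estimator of Section 2.2 satisfies $\mathrm{Err}/\bar K\to0$ in probability. In particular, $(\hat K-K)/\bar K\to0$ in probability.

By Theorem 1, no estimator has the last property uniformly when $\bar K=\lceil(1+2\delta)K^*\rceil$. The threshold $K^*$ is therefore sharp.

## 4 Discussion

With a fixed number of samples, the number of communities that can be counted is set by the dimension of a space of spherical harmonics, and it can far exceed the rank of the data matrix. Our conclusions concern the count and the latent profiles. Individual labels cannot be recovered reliably from columns of fixed length and bounded signal-to-noise ratio.

Several questions remain. Theorem 2 allows $o(\bar K)$ errors, and exact counting may have a different threshold. Theorem 1 conceals communities of size about $P^{1-\gamma}$, so it does not settle the case of equal sizes. Our estimator is an exhaustive search, and we do not know an efficient one that attains $K^*$. Finally, the threshold is asymptotic, and we make no claim about its numerical accuracy for present data sizes.

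## Supplemental Materials

Constants $C$ may change from line to line, but they do not depend on $P$, $t$ or $\eta$.

### S.1 Proofs in Section 3.1

We use the Remez inequality of Brudnyi and Ganzburg (1973). For a polynomial $H$ of degree at most $n$, a convex body $V\subset\mathbb R^N$ and a subset $E\subset V$ of positive volume,
$$\sup_V|H|\le\{4N\operatorname{vol}(V)/\operatorname{vol}(E)\}^n\sup_E|H|.\tag{S.1}$$

For Theorem 1, choose an even $L\sim(1+\delta')(1-2\gamma)\log P/\log\log P$. If $N\ge3$, take $\delta'>0$ so small that $K_0\ge(1+\delta')D_L$. If $N=2$, take $\delta'=1$. In both cases $L\log L\asymp\log P$, and
$$L!\ge P^{1-2\gamma+\beta'}\quad\text{for some }\beta'>0.\tag{S.2}$$

**Lemma S.1.** Let $\alpha_1,\dots,\alpha_{K_1}$ be independent standard normal vectors. With probability tending to one, $\max_k|\alpha_k|\le\log L$, and for every even $\ell\le L$, every unit vector of $\mathbb R^{D_\ell}$ equals $\sum_{k\le K_0}b_kY_\ell(\alpha_k)$ with $\sum_k|b_k|\le P^{o(1)}$.

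*Proof.* The first claim is a Gaussian tail bound, and the case $\ell=0$ is trivial.

Let $N\ge3$. We use a sample compression argument in the style of Littlestone and Warmuth (1986). The polytope
$$\{v:|\langle v,Y_\ell(\alpha_k)\rangle|\le1\text{ for all }k\le K_0\}$$
is almost surely bounded. By duality, it suffices to show that its vertices have norm at most $\sqrt{D_\ell}\exp(\ell\sqrt{\log L})$.

A vertex is determined by $D_\ell$ constraints and their signs, which gives at most $3^{K_0}$ choices. Fix a choice and condition on the vectors involved. If the resulting $v$ exceeds the bound, then $H=\langle v,Y_\ell\rangle$ satisfies $\sup_{\mathbb S}|H|\ge\exp(\ell\sqrt{\log L})$. By (S.1), each remaining vector satisfies both $|\alpha_k|\le\log L$ and $|H(\alpha_k)|\le1$ with probability at most $p_L=C(\log L)^Ne^{-\sqrt{\log L}}=o(1)$. The union bound $L\,3^{K_0}p_L^{K_0-D_L}$ tends to zero.

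For $N=2$, the vector $Y_\ell(x)$ consists of the real and imaginary parts of $(x_1+ix_2)^\ell$. The determinant of $Y_\ell(a_1),Y_\ell(a_2)$ is $\sin\ell\psi$, where $\psi$ is uniform. With probability $1-o(1)$, its absolute value exceeds $L^{-2}$ for all $1\le\ell\le L$, and $|\alpha_1|,|\alpha_2|\ge1/\log L$. Cramer's rule gives the claim. ∎

**Proof of Theorem 1.** Work on the event of Lemma S.1. For $z\in\mathbb C^N$, the dot product below is bilinear.

*Step 1: a polynomial identity.* Let $\mu$ be one of the vectors $\alpha_k$ with $k>K_0$. For even $n\le L$, expansion in zonal harmonics gives
$$(\mu\cdot z)^n=\sum_{\ell\le n,\ \ell\text{ even}}b_{n\ell}\,(|\mu|^2z\cdot z)^{(n-\ell)/2}\langle Y_\ell(\mu),Y_\ell(z)\rangle,\qquad|b_{n\ell}|\le D_\ell.$$
Express $Y_\ell(\mu)$ by Lemma S.1. Each $\langle Y_\ell(\alpha_k),Y_\ell(z)\rangle$ is a combination of the terms $(\alpha_k\cdot z)^{\ell-2j}(|\alpha_k|^2z\cdot z)^j$. Its coefficients are those of a polynomial of degree $\ell$ bounded by one on $[-1,1]$, so they are at most $C^\ell$ in absolute value. Since $(C\log L)^{2L}=P^{o(1)}$, we obtain
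$$(\mu\cdot z)^n=\sum_{k\le K_0}\ \sum_{2i+2j=n}e_{kij}(\alpha_k\cdot z)^{2i}(z\cdot z)^j,\qquad\sum|e_{kij}|\le P^{o(1)}.\tag{S.3}$$

*Step 2: imitating one community.* Let $\phi$ be the standard normal density. The Bargmann transform $F(z)=\int f(x)e^{x\cdot z-z\cdot z/2}dx$ satisfies
$$\int f^2/\phi=\|F\|^2:=\pi^{-N}\int_{\mathbb C^N}|F(z)|^2e^{-|z|^2}dz,$$
as one sees by expanding $f/\phi$ in Hermite polynomials. Let $f_{k,\lambda,s}$ be the equal mixture of the two densities $N(\pm\lambda\alpha_k,(1+s)I)$. Its transform is
$$\cosh(\lambda\alpha_k\cdot z)e^{sz\cdot z/2}=\sum_{i,j\ge0}\frac{\lambda^{2i}s^j}{(2i)!\,j!\,2^j}(\alpha_k\cdot z)^{2i}(z\cdot z)^j.$$

Put $M=\lceil L(\log L)^{2/3}\rceil$ and $h=\exp\{-(\log L)^{2/3}\}$. Let $\mathcal T$ be the set of types $(k,\lambda,s)$ with $k\le K_0$ and $\lambda>0$, where $\lambda^2$ and $s$ each range over $M+1$ equally spaced points spanning $[1,B^2]$ and $[0,h]$ respectively.

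Lagrange interpolation gives a signed measure $\nu_\mu$ on $\mathcal T$ whose part in community $k$ has, for $0\le i,j\le M$, the moments
$$\sum_{\lambda,s}\nu_\mu(k,\lambda,s)\lambda^{2i}s^j=\begin{cases}e_{kij}\,(2i)!\,j!\,2^j/(2i+2j)!,&2i+2j\le L,\\0,&\text{otherwise.}\end{cases}$$
The factorial ratio is at most one. Lagrange polynomials for equally spaced nodes in a fixed interval have coefficients bounded by $C^M$. After rescaling $s$ by $h$, this gives $\|\nu_\mu\|_1\le P^{o(1)}C^Mh^{-L/2}=P^{o(1)}$. The case $n=0$ of (S.3) shows that $\nu_\mu$ has total mass one.

Let $f_\mu$ be the equal mixture of $N(\pm\mu,I)$. By (S.3), the transform of $f_\mu-\sum_{\mathcal T}\nu_\mu f_{k,\lambda,s}$ consists of two remainders. The first is the part of $\cosh(\mu\cdot z)$ of degree above $L$. Its squared norm is at most $\sum_{n>L}|\mu|^{2n}/n!\le P^{o(1)}/L!$.

The second collects the terms with $\max(i,j)>M$. Multiplying each term by $h^{-(i+j-M)/2}\ge1$ bounds it pointwise by
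$$\|\nu_\mu\|_1\,h^{M/2}\exp\{h^{-1/4}B|z|\log L+h^{1/2}|z|^2/2\}.$$
The exponential has norm $\exp(L^{o(1)})=P^{o(1)}$, while $h^{M/2}$ is smaller than every power of $1/P$. Hence
$$\int\Big(f_\mu-\sum_{\mathcal T}\nu_\mu f_{k,\lambda,s}\Big)^2\Big/\phi\le P^{o(1)}/L!.\tag{S.4}$$

*Step 3: the priors.* The measures $\nu_\mu$ depend on $\alpha$, whereas priors on the parameters must not. We deal with this by randomizing the frequencies of the types.

Draw $p$ uniformly from the simplex on $\mathcal T$. Under the first prior, the features receive independent types from $p$. Under the second, a feature joins each of the $K_1-K_0$ extra communities with probability $\pi_0=2P^{-\gamma}$, in which case $|\lambda_j|=\sigma_j=1$. Otherwise it receives a type from $p$. Under both priors the loadings have independent uniform signs.

Put $n_0=|\mathcal T|=P^{o(1)}$ and $\bar\pi=(K_1-K_0)\pi_0$. Given $\alpha$, define
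$$p'=(1-\bar\pi)p+\pi_0\sum_\mu\nu_\mu.$$
The entries of $p'$ sum to one. With probability $1-o(1)$ we have $\min p\ge n_0^{-3}$, and then they are positive. Also, $p'$ is uniform on a translated simplex of relative volume $(1-\bar\pi)^{n_0-1}=1-o(1)$. Its law is therefore within $o(1)$ of that of $p$ in total variation. We may thus replace $p$ by $p'$ under the first prior.

Given $(\alpha,p)$, the columns are now independent under each prior, with densities $f_0$ and $f_1$, say. Since $\cosh\ge1$ on the real line, $f_0\ge2^{-N/2}e^{-B^2\log^2L/2}\phi=P^{-o(1)}\phi$. By (S.4) and (S.2),
$$\int(f_1-f_0)^2/f_0\le P^{-2\gamma+o(1)}/L!=o(1/P).$$
The $P$-fold products are therefore within $o(1)$ in total variation. By Chernoff's bound, both priors satisfy Condition 1 with probability $1-o(1)$. Conditioning on that event completes the proof. ∎

**Proof of Proposition 1.** We use a debiased moment matrix, as in González-Sanz et al. (2025), with growing degree. Let $n=\lfloor\kappa'\log P/\log\log P\rfloor$ for a small $\kappa'>0$, and choose $\kappa$ so that $K\le\binom{n+d}{d}$. Set
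$$W=\frac1P\sum_j\lambda_j^{2n}\alpha_{c_j}^{\otimes n}(\alpha_{c_j}^{\otimes n})^\top.$$
Let $\hat W$ be the square flattening of $P^{-1}\sum_j\mathbb E_z(X_j+iz)^{\otimes2n}$, where $z\sim N(0,I)$. It is unbiased for $W$ given $\alpha$, and $\mathbb E\|\hat W-W\|_F^2\le(Cn)^{2n}/P$.

For each $k$, choose a unit symmetric tensor that depends only on the other $\alpha_i$ and is orthogonal to their $n$th tensor powers. By polarization, the associated form $H_k$ has $\sup_{\mathbb S}|H_k|\ge C^{-n}$. The conditional density of $\alpha_k$ is bounded, so (S.1) gives
$$\mathbb P\{|\alpha_k|\le\log n,\ |H_k(\alpha_k)|\le C^{-n}n^{-Nn}\}=O(n^{-N}\log^Nn).$$
A union bound shows that, with probability $1-o(1)$, each $\alpha_k^{\otimes n}$ is at distance at least $n^{-Cn}$ from the span of the others. Then $W$ has rank $K$, and its nonzero eigenvalues are at least $P^{-\gamma}n^{-Cn}$. For small $\kappa'$, exactly $K$ eigenvalues of $\hat W$ exceed $P^{-1/4-\gamma/2}$ with probability $1-o(1)$. ∎

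### S.2 Proofs in Section 3.2

We return to the notation of Section 2.2. For $e,e'\perp a$, rotation invariance and the eigenvalue equation for spherical harmonics give
$$\langle Y_\ell(a),\partial_eY_\ell(a)\rangle=0,\qquad\langle\partial_eY_\ell(a),\partial_{e'}Y_\ell(a)\rangle=\frac{\ell(\ell+d-1)}{d}\,e\cdot e'.\tag{S.5}$$
Thus $U(a,w)$ has orthonormal columns. They lie in the space
$$E(a)=\bigoplus_{\ell\in\Lambda}\operatorname{span}\{Y_\ell(a),\ \partial_eY_\ell(a):e\perp a\}.$$
Let $\Pi_a$ be the orthogonal projection onto $E(a)$.

**Lemma S.2.**

1. For unit $v\in\mathbb H$, we have $\int|\Pi_av|^2da\le C/D$ and $\int|\Pi_av|^6da\le C/(DL)$.
2. We have $\|\Pi_a-\Pi_b\|\le CL\rho(a,b)$ and $\|\Pi_a\Pi_b\|\le C\{L\rho(a,b)\}^{-1/2}$.
3. If $\rho(a,b)\ge r$ and $|u|=1$, then $\operatorname{dist}\{y(b,u),E(a)\}\ge1/C$.

*Proof.* Write the spherical gradient in terms of the rotation fields $x_i\partial_j-x_j\partial_i$. These preserve the harmonics of degree $\ell$ and have norm at most $\ell$ on them. By (S.5), $|\Pi_av|^2$ is then a sum of boundedly many squares of harmonics, each of $L^2$ norm at most $CD^{-1/2}$. Part 1 follows from the inequality of Sogge (1986), which states that $\|H\|_6\le C\ell^{(d-1)/2-d/6}\|H\|_2$ for harmonics of degree $\ell$ on a sphere of dimension $d\ge2$. The bound on the rotation fields also gives the first claim of part 2.

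Let $\vartheta=\rho(a,b)$ and $Z(\vartheta)=\langle Y_\ell(a),Y_\ell(b)\rangle$, a normalized Gegenbauer polynomial in $\cos\vartheta$. For $1/\ell\le\vartheta\le\pi/2$,
$$|Z|+|Z'|/\ell+|Z''|/\ell^2\le C(\ell\vartheta)^{-(d-1)/2}.$$
This is Szegő (1975, Theorem 7.32.2), applied to the polynomial and its derivatives. In bases adapted to the geodesic between the two lines, the inner products between $E(a)$ and $E(b)$ are bounded multiples of $Z$, $Z'/\ell$, $Z''/\ell^2$ and $Z'/(\ell^2\sin\vartheta)$. This proves part 2, and also part 3 when $L\vartheta$ is large.

In the remaining range, $s=\ell\vartheta$ lies in a compact subset of $(0,\infty)$. Laplace's formula states that $Z(\vartheta)=\mathbb E(\cos\vartheta+i\omega_1\sin\vartheta)^\ell$, with $\omega$ uniform on the unit sphere of $\mathbb R^d$. Put $J(s)=\mathbb Ee^{is\omega_1}$. The squared distance in degree $\ell$ is, uniformly,
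$$1-Z^2-\frac{d\,Z'^2}{\ell(\ell+d-1)}=1-J(s)^2-d\,J'(s)^2+o(1).$$
The limit is the squared $L^2$ distance from $e^{is\omega_1}$ to $\operatorname{span}\{1,\omega_1\}$. It is positive because $d\ge2$. ∎

**Proof of Proposition 2.** With probability $1-o(1)$,
$$1/L\le|\alpha_k|\le\log L\quad\text{for all }k.\tag{S.6}$$
Together with (1), this implies $P^{-2}\le|w_k|\le P$, so $\xi^*$ is a configuration.

Fix $t$. The notation $\tilde O$ hides powers of $\log L$ and constants depending on $t$. We call a probability *negligible* if it is smaller than every power of $1/L$.

Write $U_k=U(a_k,w_k)$, and let $R_k$ be $R$ with community $k$ omitted. Put $M_k=U_k^\top R_kU_k$ and $\zeta_k(v)=|\Pi_{a_k}R_kv|$. Woodbury's identity gives
$$R=R_k-tR_kU_k(I+tM_k)^{-1}U_k^\top R_k,\qquad|\langle v,(R-R_k)v'\rangle|\le t\,\zeta_k(v)\zeta_k(v').\tag{S.7}$$
Rotating all the $\alpha_k$ together preserves their law and the weights $w_k$. Harmonics of different degrees form inequivalent irreducible representations. By Schur's lemma, $\bar R=\mathbb ER$ therefore acts on the $\ell$th summand of $\mathbb H$ as a scalar $g_\ell\in[0,1]$.

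Let $\mathcal V$ be the set of unit vectors in $\bigcup_aE(a)$. By Lemma S.2, it has a $1/L$-net of size $L^{O(1)}$. Define
$$\operatorname{dev}(R,v)=\sup_{v'\in\mathcal V}|\langle v,(R-\bar R)v'\rangle|.$$

*Step 1: reduction to independent vectors.* Write $\alpha_k=\alpha_k^0+B^{-1/2}z_k$. Here the $z_k$ are independent standard normal vectors, and $\alpha^0$ is an independent Gaussian matrix with row covariance $\Omega-B^{-1}I$. Outside an event of negligible probability, $\alpha^0$ lies in the convex set $\mathcal C=\{\max_k|\alpha^0_k|\le\log L\}$. On $\mathcal C$, polar coordinates give
$$\mathbb E\{(1+|z_k|)f(a_k)\mid\alpha^0\}\le\tilde O(1)\int f(a)\,da\quad\text{for all }f\ge0.\tag{S.8}$$

For unit $v,v'$, let $F(\alpha^0)=\mathbb E(\langle v,Rv'\rangle\mid\alpha^0)$. By (S.7), (S.8) and Lemma S.2(1), on $\mathcal C$,
$$\nabla_{\alpha_k^0}F=\sqrt B\,\mathbb E\{z_k\langle v,(R-R_k)v'\rangle\mid\alpha^0\}=\tilde O(1/D).$$
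So $F$ is $\tilde O(D^{-1/2})$-Lipschitz on $\mathcal C$. Apply Gaussian concentration to a bounded Lipschitz extension of $F$, using $\|\Omega\|\le B$ and $D\ge L$, and take a union bound over the net. With probability $1-o(1)$, we have $\alpha^0\in\mathcal C$ and $|F-\langle v,\bar Rv'\rangle|\le L^{-1/4}$ for all $v,v'\in\mathcal V$. Replacing $R$ by $R_k$ changes $F$ by $\tilde O(1/D)$.

In Steps 2–4 we condition on such an $\alpha^0$. The $\alpha_k$ are then independent. Integrating over $\alpha_k$ alone, the second, fourth and sixth moments of $\zeta_k(v)$ are respectively
$$\tilde O(1/D),\qquad\tilde O\{1/(D\sqrt L)\},\qquad\tilde O\{1/(DL)\}.\tag{S.9}$$
The middle bound follows from the other two by Cauchy–Schwarz.

*Step 2: concentration.* Let $\mathbb E_k$ denote further conditioning on $\alpha_1,\dots,\alpha_k$. For $v,v'\in\mathcal V$, the martingale differences of $\langle v,Rv'\rangle$ are $\Delta_k=(\mathbb E_k-\mathbb E_{k-1})\langle v,(R-R_k)v'\rangle$. Put $\chi(v)=\max_k\mathbb E_k\zeta_k(v)$. By (S.7) and (S.9),
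$$\sum_k\mathbb E_{k-1}\Delta_k^2=\tilde O(L^{-1/2}),\qquad|\Delta_k|\le t\chi(v)+\tilde O(1/D).$$
If the predictable variance is at most $V$, the inequality of Freedman (1975), applied after truncating the increments from above, gives
$$\mathbb P\Big(\Big|\sum_k\Delta_k\Big|\ge x,\ \max_k|\Delta_k|\le b\Big)\le2e^{-x^2/(2V+2bx)}.$$
A union bound over the net for $v'$ shows that, for each fixed $p>0$, the event
$$\{\chi(v)\le\log^{-p}L,\quad\operatorname{dev}(R,v)>\log^{2-p}L\}\tag{S.10}$$
has negligible probability. The sixth moment in (S.9) gives $\mathbb P\{\chi(v)>\log^{-7}L\}=\tilde O(1/L)$. Hence
$$\mathbb P\{\operatorname{dev}(R,v)>\log^{-5}L\}=\tilde O(1/L).\tag{S.11}$$
The same argument applies to every $R_k$.

*Step 3: points far from all lines.* Let $r_1=L^{-1}\log^{10}L$, and fix $x\in\mathbb S$ and a unit $v\in E(x)$. The event $A_k=\{\operatorname{dev}(R_k,v)>\log^{-5}L\}$ is independent of $\alpha_k$. By (S.9) and (S.11),
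$$\mathbb E\{\zeta_k(v)^61_{A_k}\}=\tilde O\{1/(DL^2)\}.$$
Since $\bar Rv\in E(x)$, Lemma S.2(2) gives $\zeta_k(v)\le C\log^{-5}L+\zeta_k(v)1_{A_k}$ on the event $\rho(x,a_k)\ge r_1$. That event is determined by $\alpha_k$. Apply $\mathbb E_k$, then Markov's inequality and a union bound over $k$, and finally (S.10) with $p=4$. We get
$$\mathbb P\Big\{\min_k\rho(x,a_k)\ge r_1,\ \operatorname{dev}(R,v)>\log^{-2}L\Big\}=\tilde O(L^{-2}).$$

Take a $1/(L\log L)$-net of $\mathbb S$ with $\tilde O(DL)$ points. At each net point $x$, test the $q$ vectors $y(x,u)$ with $u$ a coordinate vector. The expected number of net points at which the last event occurs is $\tilde O(D/L)$. Thus, with probability $1-o(1)$, outside $o(D)$ balls of radius $r$,
$$\langle y(x,u),Ry(x,u)\rangle\ge\min_\ell g_\ell-o(1)\quad\text{if }|u|=1\text{ and }\min_k\rho(x,a_k)\ge2r_1.\tag{S.12}$$

*Step 4: neighborhoods of the lines.* Call $k$ *typical* if $\operatorname{dev}(R_k,v)\le3/\log L$ for all unit $v\in E(x)$ and all $x$ with $\rho(x,a_k)\le2r_1$. Given $a_k$, these vectors have a $1/\log L$-net of size $\tilde O(1)$. Since $R_k$ is independent of $a_k$, (S.11) shows that $k$ is atypical with probability $\tilde O(1/L)$. With probability $1-o(1)$, there are therefore $o(D)$ atypical indices, and the $2r_1$-neighborhoods of their lines are covered by $o(D)$ balls of radius $r$.

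*Step 5: a lower bound on $g_\ell$ that is independent of $t$.* Expectations in this step are unconditional. We have $0\preceq I-R\preceq I$, and $I-R$ has rank at most $(q+d)K$. By (1), $\sum_\ell D_\ell(1-g_\ell)\le(1-\delta/2)qD$. Hence $\max_\ell g_\ell\ge\delta/2$.

Let $Q_\ell$ project onto the $\ell$th summand of $\mathbb H$. From $I-R=tUU^\top R$ and (S.7),
$$D_\ell(1-g_\ell)=\sum_k\mathbb E\operatorname{tr}\{t(I+tM_k)^{-1}U_k^\top R_kQ_\ell U_k\}.$$
Each trace is bounded, and $k$ is typical with probability $1-o(1)$. We may therefore replace $R_k$ by $\bar R$, also inside $M_k$, at a cost of $o(1)$ per term. By (S.5) the matrices become diagonal, and the trace becomes
$$\frac{tg_\ell}{1+tg_\ell}+d\,\frac{tp_{k\ell}g_\ell}{1+t\sum_{\ell'}p_{k\ell'}g_{\ell'}},$$
where $p_{k\ell}\propto w_{k\ell}^2\,\ell(\ell+d-1)$ and $\sum_\ell p_{k\ell}=1$. Both fractions are at most one.

Choose $C_1$ so that $|\alpha_k|\in[1/C_1,C_1]$ with probability at least $1-\delta/(2d)$. The ratio $w_{k,\ell+2}/w_{k\ell}$ lies in $|\alpha_k|^2[B^{-2},B^2]$, so on this event all $p_{k\ell'}\ge1/C$. Since $\max_{\ell'}g_{\ell'}\ge\delta/2$, the second fraction is then at most $Cg_\ell$. It follows that
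$$D(1-g_\ell)\le(1-\delta)D\{1+\delta/2+Cg_\ell+o(1)\}.$$
Therefore $\min_\ell g_\ell\ge\kappa_1$ for large $P$, where $\kappa_1=\kappa_1(N,B,\delta)>0$.

*Step 6: conclusion.* For typical $k$, we have $M_k\succeq(\kappa_1/2)I$. By Schur complements, with probability $1-o(1)$,
$$\operatorname{tr}(I+tU^\top U)^{-1}=\sum_k\operatorname{tr}(I+tM_k)^{-1}\le CD/t+o(D).$$
Each eigenvalue of $U^\top U$ below $t^{-1/2}$ contributes at least $1/(1+\sqrt t)$ to the left side. This gives (R1) for large $t$.

For (R2), Steps 3 and 4 leave only the vectors $v=y(x,u)$ with $r\le\rho(x,a_k)\le2r_1$ for a typical $k$. For these, (S.7) gives
$$\begin{aligned}\langle v,Rv\rangle&=\min_b\{\langle v-U_kb,R_k(v-U_kb)\rangle+|b|^2/t\}\\&\ge\min_b\{\kappa_1|v-U_kb|^2-o(1)(1+|b|^2)+|b|^2/t\}\\&\ge\kappa_1\operatorname{dist}\{v,E(a_k)\}^2-o(1).\end{aligned}$$
Lemma S.2(3) and (S.12) now give (R2), with $\kappa_0$ independent of $t$. ∎

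**Proof of Proposition 3.** Call $k$ *clean* if $|\alpha_k|\ge1/\log L$ and no other true line is within $2r$ of $a_k$. By Condition 1, each pair $(a_i,a_k)$ with $i\ne k$ has a bounded density with respect to the uniform measure. Since $K^2r^d=O(D/L)$, the expected number of indices that are not clean is $o(D)$. Also, $\mathbb E\langle Y_\ell(a_i),Y_\ell(a_k)\rangle^2\le C/D$ for $i\ne k$.

With probability at least $1-\eta-o(1)$, therefore, (S.6) holds, at most $\eta D/4$ indices are not clean, and
$$\sum_{i,k}\sum_{\ell\in\Lambda}\langle Y_\ell(a_i),Y_\ell(a_k)\rangle^2\le CD/\eta.\tag{S.13}$$

Fix the directions $a_k$ and let the radii $s_k=|\alpha_k|$ vary. Call a pair $(s,\xi')$ *bad* if these three properties hold and $\xi'$ violates the proposition. Under (S.6), the joint density of the directions and radii is at most $(C\log^NL)^K=P^{o(D)}$. It thus suffices to show that the radii occurring in bad pairs have Lebesgue measure at most $P^{-\kappa D}$, for some $\kappa>0$ that does not depend on the directions.

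*Step 1: a bad pair has excess rank.* Let $U',R'$ belong to $\xi'$. Each exceptional ball in (R2) contains at most one clean line. For large $t$, there is therefore a set $S$ of at least $\eta D/2$ clean indices such that $\langle v_k,R'v_k\rangle\ge\kappa_0$. Here $v_k$ is the unit vector along
$$\partial m(\xi^*)/\partial s_k=y\{a_k,(\ell w_{k\ell}/s_k)_{\ell\in\Lambda}\}.$$
Let $V$ have the columns $v_k$, $k\in S$.

Let $\Gamma$ project onto the eigenvectors of $U'U'^\top$ with eigenvalues below $t^{-1/2}$, and let $\Gamma_0$ project onto its kernel. Since $R'\preceq\Gamma+t^{-1/2}I$, the diagonal entries of $V^\top\Gamma V$ are at least $\kappa_0/2$. By (S.13),
$$\|V^\top\Gamma V\|_F^2\le\|V^\top V\|_F^2\le CD/\eta.$$
If $n$ eigenvalues of $V^\top\Gamma V$ are at least $\kappa_0/4$, Cauchy–Schwarz gives $\kappa_0|S|/4\le(nCD/\eta)^{1/2}$. Hence $n\ge2\kappa_2D$, where $\kappa_2>0$ depends on $\eta$ but not on $t$. By (R1), $\Gamma-\Gamma_0$ has rank at most $t^{-1/4}D$. For large $t$, the matrix $\Gamma_0V$ thus has at least $\kappa_2D$ singular values of size at least $\sqrt{\kappa_0}/2$.

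A matrix with $n$ columns and $p$th singular value $\sigma$ contains $p$ columns whose smallest singular value is at least $\sigma/n$ (Gu and Eisenstat, 1996). Apply this separately to $U'$ and to $\Gamma_0V$. We obtain a submatrix $U_0$ of $U'$ that omits at most $t^{-1/4}D$ columns, and a submatrix $V_0$ of $V$ with at least $\kappa_2D$ columns. Both $U_0$ and $\Gamma_0V_0$ have smallest singular value at least $D^{-2}$.

If $e=U_0b+V_0b'$, then $|b'|\le D^2|e|$ and $|b|\le D^2(|e|+\sqrt D\,|b'|)$. Consequently,
$$\sigma_{\min}[U_0,V_0]\ge D^{-5}.\tag{S.14}$$

*Step 2: cells with nearly constant Jacobian.* Put $h=D^{-9}$. At a center $(a^\circ,w^\circ)$, choose an orthonormal tangent basis $e_1,\dots,e_d$, and let $\varrho=|w^\circ|/|\partial_{e_1}y(a^\circ,w^\circ)|\asymp1/L$. Use the chart
$$(x',x'')\in[-h,h]^{q+d}\ \longmapsto\ \Big(\exp_{a^\circ}\Big(\varrho\sum_ix_i''e_i\Big),\ w^\circ+|w^\circ|x'\Big).$$
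Second derivatives of $Y_\ell$ on $\mathbb S$ are $O(L^2)$. On this chart, the Jacobian of $y$ is therefore $|w^\circ|\{U(a^\circ,w^\circ)+O(h)\}$. We choose the tangent bases on the chart so that also $U(a,w)=U(a^\circ,w^\circ)+O(h)$. Regularity does not depend on this choice.

The admissible pairs $(a,w)$ are covered by $D^{O(1)}\log P$ charts. A *cell* is a product of at most $\bar K$ charts with one cube from a cover of $[1/L,\log L]^K$ by subcubes of side $h$. There are $P^{o(D)}$ cells.

*Step 3: the volume in one cell.* Suppose that a cell contains a bad pair, and apply Step 1 to one such pair. Call the coordinates corresponding to $U_0$ and $V_0$ *selected*. Let $x$ collect the chart coordinates, and put $\Phi(x,s)=m\{\xi'(x)\}-m\{\xi^*(s)\}$.

Throughout the cell, the Jacobian of $\Phi$ in the selected coordinates has the form $([U_0,V_0]+G)T$, where $T$ is a fixed diagonal matrix and
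$$\|G\|\le C\sqrt D\,L^2h\le D^{-5}/2.$$
Here we used that $\partial m/\partial s_k$ changes by a relative amount $O(Lh/s_k)$ across the cell. The entries of $T$ that belong to selected radii have absolute value at least $P^{-\gamma}(B\log L)^{-L}\ge P^{-\gamma-\beta}$, because these indices are clean.

Take two points of the cell that differ only in selected coordinates. Integrating along the segment between them and using (S.14) gives
$$|\Phi(x,s)-\Phi(\tilde x,\tilde s)|\ge\tfrac12D^{-5}P^{-\gamma-\beta}|s-\tilde s|.\tag{S.15}$$

Now consider any point of the cell with $|\Phi|\le2\tau$. Round its unselected chart coordinates to a grid of mesh $P^{-3}$. This changes $\Phi$ by at most $CDP^{-2}\le\tau$, and there are at most $P^{3t^{-1/4}D}$ possible outcomes. Fix the outcome and the unselected radii. By (S.15), the selected radii then lie in a set of diameter at most $12D^5P^{-\beta}\le P^{-\beta/2}$.

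By Fubini's theorem and summation over the cells, the radii in bad pairs have measure at most
$$P^{\{3t^{-1/4}-\beta\kappa_2/2+o(1)\}D}.$$
Since $\kappa_2$ does not depend on $t$, this is the required bound when $t$ is large. ∎

**Proof of Theorem 2.** Given $\alpha$, the columns are independent and $\hat m$ has mean $m(\xi^*)$. Each $X_j$ is marginally Gaussian with bounded variance, so (1) gives
$$\mathbb E|\hat m-m(\xi^*)|^2\le P^{-2}\sum_j\sum_{\ell\in\Lambda}\mathbb E|X_j|^{2\ell}\le qP^{-1}(CL)^{L+2q}\le P^{-2\gamma-5\beta}.$$
Hence $|\hat m-m(\xi^*)|<\tau$ with probability $1-o(1)$.

Fix $\eta$ and a sufficiently large $t$. By Proposition 2, the truth is feasible with probability $1-o(1)$. Then $\hat K\le K$, and the moments of the estimator are within $2\tau$ of $m(\xi^*)$.

By Proposition 3, with probability at least $1-\eta-o(1)$, all but $\eta D$ true lines have an estimated line within distance $r$. Distinct clean lines have distinct such neighbors, so at most $\eta D+o(D)$ true lines are unmatched. As $\hat K\le K$, the same bound holds for the estimated lines. Thus $\mathrm{Err}\le3\eta D$ with probability at least $1-\eta-o(1)$.

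All bounds are uniform in the parameters. Letting $\eta\to0$ and $t\to\infty$ sufficiently slowly proves the theorem. ∎
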